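# The Exact Sampling Threshold of Burer–Monteiro Gradient Descent for Ill-Conditioned Rectangular Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how many entries the projected gradient algorithm of Zheng and Lafferty needs to complete an ill-conditioned matrix. For $\mu$-incoherent $n_1\times n_2$ matrices of rank $r\ge2$ and condition number $\kappa$, with $m=pn_1n_2$ random observations, the transition is at
$$m/(1-p)=\mu r\kappa^2(\sqrt{n_1}+\sqrt{n_2})^2 .$$
Above it, the algorithm converges linearly on each such matrix with high probability. Below it, there is an explicit matrix on which it fails for all step sizes. The rank and the aspect ratio may grow with the dimension.

## 1 Introduction

Guarantees for nonconvex matrix recovery usually have two parts: a spectral estimate lands in a small neighborhood of the solution, and gradient descent contracts there. Such arguments give sufficient sample sizes. They do not locate the point where the algorithm stops working, since gradient descent may recover from a poor start.

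Zheng and Lafferty [1] used this approach for rectangular matrix completion. They lift the unknown matrix to a positive semidefinite one and run projected gradient descent on its factor. They prove linear convergence from $O(\mu r^2\kappa^2 n\max(\mu,\log n))$ entries, where $n=\max(n_1,n_2)$, and conjecture that $O(nr)$ entries suffice.

In this paper we show exactly how far their bound can be improved when $\kappa$ is at least polylogarithmic. The factor $r\max(\mu,\log n)$ can be removed. The remaining factor $\mu r\kappa^2n$ is necessary, and for sparsely observed square matrices its coefficient is $4$. Near this threshold the sampling error can be almost as large as the smallest singular value, so we follow the whole trajectory without assuming that it starts near the solution.

Section 2 recalls the algorithm. Section 3 states the theorem and outlines the proof, which is given in full in the appendix. Section 4 reviews related work, Section 5 gives examples, and Section 6 lists what remains open.

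## 2 Lifting, Spectral Initialization, and Gradient Descent

Let $X^\star=U^\star\Sigma^\star V^{\star\top}\in\mathbb R^{n_1\times n_2}$ have rank $r$ and condition number $\kappa=\sigma_1^\star/\sigma_r^\star$. Put
$$\nu_s=\mu r/n_s\quad(s=1,2),\qquad \nu=\max(\nu_1,\nu_2),\qquad N=n_1+n_2.$$
The matrix is *$\mu$-incoherent* if $\|U^\star\|_{2,\infty}^2\le\nu_1$ and $\|V^\star\|_{2,\infty}^2\le\nu_2$. Its lifted factor is $Z^\star=[U^\star;V^\star]\Sigma^{\star1/2}$. We write $Y^\star=Z^\star Z^{\star\top}$ and $d(Z,Z^\star)=\min_R\|Z-Z^\star R\|_F$, with $R$ orthogonal.

Given a set $\Omega$ of $m=pn_1n_2$ observed positions, define for $Z=[Z_U;Z_V]$
$$g(Z)=\frac1{2p}\|\mathcal P_\Omega(Z_UZ_V^\top-X^\star)\|_F^2+\frac\lambda4\|Z^\top DZ\|_F^2,\qquad D=\operatorname{diag}(I_{n_1},-I_{n_2}).$$

> **Algorithm 1** ([1]). Let $U^0\Sigma^0V^{0\top}$ be a rank-$r$ SVD of $p^{-1}\mathcal P_\Omega(X^\star)$, and let $Z^0=[U^0;V^0](\Sigma^0)^{1/2}$. Let $\mathcal P_{\mathcal C}$ clip each row to length $\sqrt{2\nu}\,\|Z^0\|$. Set $Z^1=\mathcal P_{\mathcal C}(Z^0)$ and
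> $$Z^{k+1}=\mathcal P_{\mathcal C}\Big(Z^k-\frac{\eta}{\|Z^0\|^2}\nabla g(Z^k)\Big).$$

We use the following lifted notation. Let
$$W=\begin{bmatrix}0&X^\star\\X^{\star\top}&0\end{bmatrix},\qquad H=(W^2)^{1/2}.$$
Let $\Pi$ project onto the range of $W$, let $P$ project onto its positive eigenspace, and put $P^\perp=I-P$. Then $Y^\star=H+W=2HP$. The first $n_1$ indices form *side* 1 and the others form side 2. On side $s$ we have $\Pi_{jj}\le\nu_s$.

Let $\xi$ be the symmetric $N\times N$ matrix with zero diagonal blocks and upper right entries $p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$. The sampling error is the entrywise product $G=\xi\circ W$. The matrix $Y^0=Z^0Z^{0\top}$ is twice the part of $W+G$ belonging to its $r$ largest eigenvalues. For $\lambda=1/2$,
$$\nabla g(Z)=\big(HP^\perp+\tfrac12E+\xi\circ E\big)Z,\qquad E=ZZ^\top-Y^\star. \tag{1}$$

## 3 Main Result: The Sampling Threshold

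Define
$$m^\star=\mu r\kappa^2(\sqrt{n_1}+\sqrt{n_2})^2 .$$

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Fix $\varepsilon\in(0,1)$, let $n\ge n_0(\varepsilon)$, and suppose that*
$$\log^{C_0}n\le\kappa\le\frac{\min(n_1,n_2)}{\mu r\log^{C_0}n}. \tag{2}$$
*Let $\Omega$ be a uniformly random set of $m=pn_1n_2$ positions, with $p<1$.*

*(a) Suppose that $m/(1-p)\ge(1+\varepsilon)m^\star$. Let $X^\star$ be any $\mu$-incoherent matrix of rank $r$ and condition number $\kappa$. Take $\lambda=1/2$ and $n^{-10}\le\eta\le\log^{-2}n$. With probability at least $1-n^{-10}$, no row is ever clipped and*
$$d(Z^k,Z^\star)\le C_\varepsilon\sqrt{r\sigma_r^\star}\;e^{-\eta k/(20\kappa)}\qquad\text{for all }k\ge1.$$

*(b) Suppose that $m/(1-p)\le(1-\varepsilon)m^\star$ and $m\ge\mu rn\log^3n$. Suppose also that $r\ge2$ and $r\lceil n_s/(\mu r)\rceil\le n_s$ for $s=1,2$. There is a $\mu$-incoherent $X^\star$ of rank $r$ and condition number $\kappa$ such that, with probability at least $1-n^{-10}$,*
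$$d(Z^k,Z^\star)\ge\sqrt{(r-1)\sigma_r^\star}\qquad\text{for all }k.$$
*This holds for every $\lambda$ and every sequence of step sizes, with or without clipping.*

*Remarks.*

(i) The rounding condition in (b) is automatic if $\mu\ge1+\varepsilon$, or if $r$ divides $n_1$ and $n_2$.

(ii) In the range of (b), nuclear norm minimization recovers $X^\star$ [4]. The obstruction therefore belongs to the algorithm.

(iii) Part (a) covers the step size $\eta\asymp1/(\mu^2r^2\kappa)$ of [1]. With $\eta=\log^{-2}n$, the number of iterations per digit of accuracy falls from $O(\mu^2r^2\kappa^2)$ to $O(\kappa\log^2n)$.

### 3.1 Proof Sketch

We scale so that $\sigma_r^\star=1$. Constants $C,c$ and all asymptotic notation depend only on $\varepsilon$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We write $A\approx B$ if $\|A-B\|\le n^{-\omega(1)}$.

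We prove both parts w.o.p. under Bernoulli($p$) sampling. Since $m$ is the mode of $|\Omega|$, conditioning on $|\Omega|=m$ multiplies failure probabilities by at most $n^2+1$.

Put
$$v=\frac{1-p}p,\qquad \rho=\kappa\sqrt v\,(\sqrt{\nu_1}+\sqrt{\nu_2}),\qquad\text{so that}\quad\rho^2=\frac{(1-p)m^\star}m.$$
The threshold is $\rho=1$. In case (a) we have $\rho\le\rho_0:=(1+\varepsilon)^{-1/2}$, and we fix constants $\rho_0<\theta<\theta'<1$. The initialization may then be inaccurate, but it misses no direction.

**Lemma 1.** *In case (a), w.o.p. $\|G\|\le\theta$ and $PY^0P\succeq cP$.*

This overlap is enough for the gradient flow of the fully observed problem to converge. The main work is to compare the sampled iteration with that flow, although the initialization and all gradients use the same sample. The comparison must be made in operator norm, to avoid losing a power of $r$.

**Lemma 2.** *In case (a), fix $\tau\in[n^{-12},\kappa^{-1}\log^{-2}n]$ and let $t_1=\lceil50\tau^{-1}\log n\rceil$. W.o.p. there are $N\times r$ matrices $\widetilde Z_0,\dots,\widetilde Z_{t_1}$ with*
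$$\widetilde Z_0\approx Z^0,\qquad \widetilde Z_{t+1}\approx\widetilde Z_t-\tau\nabla g(\widetilde Z_t).$$
*Writing $\widetilde E_t=\widetilde Z_t\widetilde Z_t^\top-Y^\star$, they satisfy*
$$\|\widetilde E_t\|+\|\xi\circ\widetilde E_t\|\le Ce^{-\tau t/2},\qquad\|\widetilde Z_t\|_{2,\infty}^2\le2\nu\kappa,\qquad\max_j\|\widetilde Z_t^\top\operatorname{diag}(\xi_{j\cdot})\widetilde Z_t\|\le\kappa. \tag{3}$$

We build $\widetilde Z_t$ from a polynomial in $\xi$. Its terms are bounded by comparison with a small, nearly Gaussian matrix, which preserves the exact constant $\rho_0$ for each factor of $G$. The bounds (3) control the Hessian, so the true iterates follow $\widetilde Z_t$ until a local argument applies. See Appendices A–D.

When $\rho>1$, the sampling error of a strong component can outrank a weak component. If the two have disjoint supports, the initialization vanishes on the weak one, and so does every later iterate. See Appendix E.

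## 4 Related Work

For factored gradient methods started from the ordinary spectral estimate, the published completion guarantees that we know are at least quadratic in $r$. Besides [1], Chen, Liu and Li [5] need $O(\mu^2r^2\kappa^{14}n\log n)$ entries without projection. Tong, Ma and Chi [6] need $O(\mu r^2\kappa^2n\max(\mu\kappa^2,\log n))$ for scaled gradient descent. Stöger and Zhu [7] obtained linear dependence on $r$ for Gaussian measurements.

Other algorithms avoid the factor $\kappa^2$. Nuclear norm minimization needs $O(\mu rn\log n)$ entries [9, 11], matching the lower bound of Candès and Tao [3]. Cai, Lu and You [8] come within a logarithmic factor using a multiscale initialization, and Hariri [10] attains the bound with a nonconvex continuation method.

The closest lower bound is Theorem 3.4 of [8]. For a family of square matrices and $p<c\mu r\kappa^2/n$, it shows that the spectral estimate has error at least $\sigma_r^\star/2$ with probability at least $1/2$, in a norm combining spectral, row and entry errors. That result concerns the starting point and leaves the constant unspecified. Theorem 1 concerns all iterates and gives the same constant in both directions.

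Several of our tools come from earlier work. Block matrices are the standard hard instances [3]. Lemma 3 below is Hariri's trace bound [9, Lemma A.1] with coefficient matrices inserted; he credits its matrix-unit construction to Albar, Junge and Zhao. Its combination with cumulants and a connectivity count also appears in [9], and finite expansions in a reused mask appear in [10]. Those estimates lose a large constant per factor. To avoid that loss we adapt the dimension compression of Bandeira and van Handel [12]. The explicit solution of the fully observed flow is a classical Riccati computation; see, for example, [13].

## 5 Examples

**The hard matrix.** Let $a_s=\lceil1/\nu_s\rceil$. Place $r$ constant blocks of size $a_1\times a_2$ on disjoint rows and columns, with zeros elsewhere. The first $\lceil r/2\rceil$ blocks are *strong*, with entries $\kappa/\sqrt{a_1a_2}$. The others are *weak*, with entries $1/\sqrt{a_1a_2}$. The singular vectors are normalized indicators, so this matrix is $\mu$-incoherent, with rank $r$ and condition number $\kappa$. It is the matrix in Theorem 1(b).

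**Sparse observations.** If $m^\star=o(n_1n_2)$, the threshold is asymptotic to $4\mu r\kappa^2n$ for square matrices. It is asymptotic to $\mu r\kappa^2n$ when the aspect ratio diverges.

**Dense observations.** Let $n_1=n_2=n$ be even, $r=2$, $\mu=1$ and $\kappa=n^{3/4}$. The algorithm tolerates $(\frac18-\varepsilon)n^{3/2}$ missing entries and fails on the hard matrix with $(\frac18+\varepsilon)n^{3/2}$. It can thus fail when almost every entry is observed.

## 6 Conclusion

In the range (2), the worst-case sample complexity of Algorithm 1 is determined up to a factor $1+o(1)$. We have not optimized $C_0$, and we do not obtain the exact constant for bounded $\kappa$. Part (a) is proved only for $\lambda=1/2$. Part (b) uses an exactly invariant subspace and makes no claim about variants that randomly perturb the iterates.

## Appendix A. Technical Lemmas

Appendices A–D assume case (a). Set
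$$K=\lceil\log^2n\rceil,\qquad\delta=\log^{-2}n,\qquad h=\lceil\log^5n\rceil,\qquad\bar v=\frac{\rho_0^2}{\kappa^2(\sqrt{\nu_1}+\sqrt{\nu_2})^2}\ge v.$$
Then $1/8\le\kappa^2\bar v\nu\le1$. Since $1/p=1+v$, condition (2) gives
$$\max(1/\kappa,\sqrt\nu)\le\log^{-C_0}n,\qquad\kappa\nu/p\le2\log^{-C_0}n. \tag{4}$$
In particular $\kappa,1/p\le n$. A *coefficient* is a deterministic complex matrix $A$ with $A=\Pi A\Pi$.

### A.1 Sums over graphs

Let $\Pi_j=\Pi e_je_j^\top\Pi$.

**Lemma 3.** *Partition $\{1,\dots,t\}$ into classes, and give each class $\mathcal K$ a side $s(\mathcal K)$. Sum over all labels $j_1,\dots,j_t$ that are constant on each class and lie on its side. Then*
$$\Big\|\sum A_1\Pi_{j_1}\cdots A_t\Pi_{j_t}\Big\|\le\prod_{\mathcal K}\nu_{s(\mathcal K)}^{|\mathcal K|-1}\prod_l\|A_l\|.$$

*Proof.* A singleton class contributes $\sum_j\Pi_j\preceq I$. Give every other class an auxiliary tensor factor with orthonormal basis $f_0,\dots,f_N$. Replace its first, intermediate and last occurrences by
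$$\sum_j\Pi_j\otimes f_0f_j^\top,\qquad\sum_j\Pi_j\otimes f_jf_j^\top,\qquad\sum_j\Pi_j\otimes f_jf_0^\top.$$
The desired sum is the compression of the resulting product to $f_0$ in every auxiliary factor. Since $\Pi_j^2\preceq\nu_s\Pi_j$, the three operators have norms at most $\sqrt{\nu_s}$, $\nu_s$ and $\sqrt{\nu_s}$. ∎

Let $\mathcal F$ be a loopless multigraph with at most one cycle, $f$ components and $e=O(K^2)$ edges. Suppose its edges are partitioned into $\ell$ paths, possibly closed, whose interior vertices have degree two in $\mathcal F$. Mark $i$ of its components.

For a labeling $j:V(\mathcal F)\to[N]$, each component gives a factor $\prod_{uu'}\xi_{j(u)j(u')}$ over its edges. Subtract the mean from the factor of each marked component, and let $\xi(\mathcal F,j)$ be the product of all the factors.

**Lemma 4.** *Let $u_1,\dots,u_t$ be a list of vertices that omits at most one vertex of $\mathcal F$. Put $u_0=u_t$ and $x=t-|\{u_1,\dots,u_t\}|$. For any coefficients $A_l$,*
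$$\Big|\mathbb E\sum_j\xi(\mathcal F,j)\prod_{l=1}^t(A_l)_{j(u_{l-1})j(u_l)}\Big|\le N^3\,2^fh^{2\ell}(h\nu)^{i/2}\nu^x\Big(\frac{\rho_0+o(1)}\kappa\Big)^e\prod_l\|A_l\|.$$

*Proof.* Assume $\|A_l\|=1$. Fix one of the at most $2^f$ assignments of sides in which every edge joins opposite sides.

*Cumulants.* Let $c_k$ be the cumulants of $p^{-1}\mathrm{Ber}(p)-1$. Then $c_1=0$ and $c_2=v$. Cauchy's estimate for $\log(1+p(e^z-1))$ on $|z|=1/4$, together with the symmetry $p\leftrightarrow1-p$, gives
$$|c_k|\le2\,k!\,4^kv\,p^{2-k}\qquad(k\ge2).$$

Expand the expectation over partitions $\pi$ of the edges. A block $B$ contributes $c_{|B|}$ and forces its edges to carry the same entry. This identifies their endpoints on each side and divides the vertices into classes $\mathcal K$.

The product of coefficients equals $\operatorname{tr}\prod_lA_l\Pi_{j(u_l)}$. By Lemma 3, the term of $\pi$ has modulus at most
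$$N^2\nu^x\prod_B|c_{|B|}|\prod_{\mathcal K}\nu_{s(\mathcal K)}^{|\mathcal K|-1}. \tag{5}$$
One factor $N$ pays for the trace. The other pays for the omitted vertex, which either has a free label or costs $1/\nu_s\le N$.

By inclusion–exclusion, centering deletes every partition in which the edge set of a marked component is a union of blocks. In each remaining partition, every marked component is glued to another component. The quotient graph then has $|\pi|$ edges and at most $f-i/2$ components, hence at most $|\pi|+f-i/2$ vertices. Since $|V(\mathcal F)|\ge e+f-1$,
$$\sum_{\mathcal K}(|\mathcal K|-1)\ge e-|\pi|+i/2-1. \tag{6}$$

*Compression.* Put $\alpha=h\nu\in[1/N,1]$ and $h_s=\min(\lfloor\alpha/\nu_s\rfloor,h^2)$. Then $h\le h_s\le h^2$, $\nu_s\le\alpha/h_s$, and
$$\sqrt{\alpha/h_1}+\sqrt{\alpha/h_2}\le(1+o(1))(\sqrt{\nu_1}+\sqrt{\nu_2}). \tag{7}$$
Let $y$ be an $h_1\times h_2$ matrix with independent entries, each the independent sum $\mathcal N(0,1)+h^{-3}(\mathrm{Exp}(1)-1)$. Their cumulants are $c_1'=0$, $c_2'\ge1$, and $c_k'=(k-1)!\,h^{-3k}$ for $k\ge3$. By (4), $\alpha/(p\sqrt{\bar v\alpha})\le h^{-10}$ if $C_0$ is large. Consequently
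$$|c_k|\alpha^{k-1}\le(\bar v\alpha)^{k/2}c_k'\qquad\text{for all }k.$$
Using (6), the sum of the terms (5) is therefore at most
$$N^3\nu^x\alpha^{i/2}(\bar v\alpha)^{e/2}\sum_\pi\prod_Bc'_{|B|}\prod_{\mathcal K}h_{s(\mathcal K)}^{1-|\mathcal K|}.$$
All terms are nonnegative, so we may include every partition. The sum over $\pi$ then equals $\mathbb E\prod_{uu'}y_{J(u)J(u')}$, where each vertex on side $s$ receives an independent uniform label $J(u)\in[h_s]$.

Fix $y$ and the labels of the endpoints of the $\ell$ paths. Averaging over the interior of a path with $a$ edges gives a normalized entry of an alternating product of $y$ and $y^\top$. Its modulus is at most $h^2(\|y\|/\sqrt{h_1h_2})^a$. Thus the sum over $\pi$ is at most $h^{2\ell}\,\mathbb E(\|y\|/\sqrt{h_1h_2})^e$.

The norm of the Gaussian part of $y$ has $L^e$ norm at most $\sqrt{h_1}+\sqrt{h_2}+C\sqrt e$. The Frobenius norm bounds the other part by $Ce/h$ in $L^e$. Since $e=o(h)$, inequality (7) and the definition of $\bar v$ finish the proof. ∎

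Apply Lemma 4 to a cycle of length $2K$ with all coefficients equal to $W$. It gives $(\mathbb E\operatorname{tr}G^{2K})^{1/2K}\le\rho_0+o(1)$. Hence
$$\|G\|\le\theta\ \text{ w.o.p.},\qquad\|\mathbb EG^a\|\le\theta^a\quad(0\le a\le2K). \tag{8}$$

### A.2 An algebra of diagrams

The following formal expressions keep track of polynomials in $\xi$.

A *letter* is a symbol $G^aAG^b$, where $A$ is a coefficient and $0\le a,b\le K$. Its weight is $\theta^{a+b}\|A\|$. A *diagram* is a sequence of letters $L_1,\dots,L_s$, together with a forest on $\{0,\dots,s\}$ in which $0$ and $s$ are not connected. Isolated vertices other than $0$ and $s$ are *marked*.

The *degree* $k$ of a diagram is its number of edges plus its number of marked vertices. Note that $s\le2k+1$. Its *weight* is $\delta^k$ times the product of the weights of its letters. Its *value* is the random matrix with $(j_0,j_s)$ entry
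$$\sum_{j_1,\dots,j_{s-1}}\ \prod_{l=1}^s(L_l)_{j_{l-1}j_l}\prod_{\text{edges }uu'}\xi_{j_uj_{u'}},$$
with one modification. At a marked vertex the adjacent powers combine to $G^{b+a'}$, and we replace this by $G^{b+a'}-\mathbb EG^{b+a'}$. If $b+a'=0$ at a marked vertex, the diagram is declared zero.

Let $\mathfrak A$ be the finite-dimensional space of formal linear combinations of diagrams, multilinear in the coefficients, with degrees above $K$ discarded. Let $\|M\|_\diamond$ be the infimum of the total weight over representations of $M$ as a sum of diagrams. There are three operations.

* The transpose reverses a diagram and transposes its letters.
* The product concatenates two diagrams. If the junction is isolated, it becomes marked, and we add the diagram in which the two adjacent letters are merged into $G^a(A\,\mathbb E[G^{b+a'}]A')G^{b'}$.
* The expression $(\xi\circ M)M'$ adds an edge between the two ends of $M$ and then concatenates with $M'$.

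Each junction is resolved separately. Hence the product is associative, and $(\xi\circ M)(M'M'')=((\xi\circ M)M')M''$. By (8),
$$\|MM'\|_\diamond\le2\|M\|_\diamond\|M'\|_\diamond,\qquad\|(\xi\circ M)M'\|_\diamond\le\delta\|M\|_\diamond\|M'\|_\diamond. \tag{9}$$
Coefficients are letters with $a=b=0$, and they multiply as ordinary matrices. We adjoin an identity for use in products. Then $\|\varphi(W)\|_\diamond\le3\|\varphi(W)\|$ for every function $\varphi$.

Write $\overline M$ for the degree-zero part of $M$. These parts form a quotient algebra $\mathfrak A_0$, in which letters multiply by merging. The products of two degree-zero elements in $\mathfrak A$ and in $\mathfrak A_0$ differ by at most $\delta$ times the product of their norms. The corner $P\mathfrak A_0P$ consists of ordinary matrices on the range of $P$, with the operator norm. Inverses of elements supported on $P$ or $\Pi$ are taken in the corresponding corner.

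Let $M^{(k)}$ be the value of the degree-$k$ part of $M$, and put $[M]=\sum_{k\le K}M^{(k)}$.

**Lemma 5.** *Fix $M\in\mathfrak A$ with $\|M\|_\diamond\le1$. W.o.p., for all $k,k'\le K$ and $j\in[N]$,*
$$\|M^{(k)}\|\le2^{-k},\qquad\|\xi\circ M^{(k)}\|\le2^{-k}\delta,\qquad|M^{(k)}_{jj}|\le2^{-k}\delta\kappa\nu,$$
$$\|M^{(k)\top}\operatorname{diag}(\xi_{j\cdot})M^{(k')}\|\le2^{-k-k'}\delta.$$
*For fixed $M,M'$ of polynomially bounded norm, w.o.p. $[MM']\approx[M][M']$ and $[(\xi\circ M)M']\approx(\xi\circ[M])[M']$.*

*Proof.* The first bound for $k=0$ follows from (8). For the others we take moments of order $2q$, where $q=\lceil K/(k+1)\rceil$. In the fourth bound, read $k+k'$ for $k$ throughout. By Minkowski's inequality it suffices to bound the moments of single diagrams in proportion to their weights.

Expand every power of $G$ as a pendant path whose edges have coefficient $W$. For a matrix $B$, use $\|B\|^{2q}\le\operatorname{tr}(BB^*)^q$. This gives a sum as in Lemma 4, formed from $2q$ copies joined end to end.

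* For the first bound the graph is a forest, because the two ends of each copy are disconnected.
* For the second it has exactly one cycle.
* For the third we use $\sum_j|M^{(k)}_{jj}|^{2q}$. All ends become one vertex, giving a forest with $x=2q-1$.
* For the fourth we also sum over $j$. This is the omitted vertex. It is joined to $2q$ distinct components, so the graph is a forest.

Each marked vertex gives a marked component. In all cases $f+\ell=O(q(k+1))$ and $e=O(K^2)$, with universal constants.

In Lemma 4, an edge coming from $G$ costs at most $\theta$, including its coefficient. Every other edge costs at most $1/\kappa$, and each marked vertex costs $\sqrt{h\nu}$. Apart from the letter weights and one overall factor $N^4$, the cost per copy is thus at most
$$h^{O(k+1)}\log^{-C_0k}n$$
by (4). The second and fourth bounds gain another factor $1/\kappa$. The third gains $\nu=(\kappa\nu)/\kappa$.

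For a large universal $C_0$, each cost is at most $e^{-(k+1)}\delta^k$ times the claimed bound. Markov's inequality gives failure probability at most $N^4e^{-2K}$ for each bound and each choice of degrees.

Before truncation, values respect all three operations exactly. By the bounds just proved, the terms discarded from a product have total norm $O(K2^{-K})\|M\|_\diamond\|M'\|_\diamond$. This includes the marked terms of degree $K+1$, each of which is a product of total degree $K$ minus its merged term. The last assertion follows. ∎

## Appendix B. Initialization

### B.1 Proof of Lemma 1

Lemma 5, applied to diagrams with one marked vertex, gives w.o.p.
$$\|\Pi(G^a-\mathbb EG^a)\Pi\|\le\delta\theta^a\qquad(1\le a\le K). \tag{10}$$
In particular $P(W+G)P\succeq(1-\delta)P$. By interlacing, the top $r$ eigenvalues of $W+G$ are at least $1-\delta$. By (8) and Weyl's inequality, all others are at most $\theta$. Hence $W+G\preceq\frac12Y^0+\theta I$, and
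$$PY^0P\succeq2(1-\delta-\theta)P.\qquad∎$$

### B.2 The initialization as a sum of diagrams

**Lemma 6.** *There is a real element $\mathbf Z_0=\mathbf Z_0P$ of $\mathfrak A$ such that, with $\mathbf Y_0=\mathbf Z_0\mathbf Z_0^\top$:*

1. *$\|\mathbf Z_0\|_\diamond\le C\sqrt\kappa$, $\|\overline{\mathbf Y}_0-Y^\star\|_\diamond\le C$, and $\|\mathbf Y_0-\overline{\mathbf Y}_0\|_\diamond=o(1)$.*
2. *In $\mathfrak A_0$, $P\overline{\mathbf Y}_0P\succeq cP$ and $\overline{\mathbf Y}_0=\overline{\mathbf Y}_0(P\overline{\mathbf Y}_0P)^{-1}\overline{\mathbf Y}_0$.*
3. *W.o.p. $[\mathbf Z_0]\approx Z^0O^\top$ for some $N\times r$ matrix $O$ with $OO^\top=P$.*

*Proof.* Let $\Gamma$ be the boundary of $\{w:\operatorname{Re}w\ge\theta',\ |w|\le2\kappa\}$. On the event in B.1, it encloses exactly the top $r$ eigenvalues of $W+G$. The resolvents of $W$, $G$ and $W+G$ are all $O(1/|w|)$ on $\Gamma$. With $R=(w-G)^{-1}$, the Woodbury identity gives
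$$(w-W-G)^{-1}=R+RTR,\qquad T=(W^{-1}-\Pi R\Pi)^{-1}.$$
Multiplying by $w-G$ on both sides shows that $\|T\|\le C|w|$. Since $R$ is holomorphic inside $\Gamma$,
$$Y^0=\frac1{\pi\mathrm i}\oint_\Gamma wRTR\,dw.$$

Let $R_K=\sum_{a\le K}w^{-a-1}G^a$, so that $R_K\approx R$. In $\mathfrak A$, write
$$\tfrac12\{(\Pi R_K)\Pi+\Pi(R_K\Pi)\}=Q+\Xi,$$
with $Q$ of degree zero and $\Xi$ of degree one. Since $\mathbb EG=0$,
$$Q=w^{-1}\Pi+O(|w|^{-3}),\qquad\|\Xi\|_\diamond\le C\delta|w|^{-2}.$$
By (10), $W^{-1}-Q$ is within $C\delta|w|^{-2}$ of $T^{-1}$. Thus $T_1=(W^{-1}-Q)^{-1}$ exists and has norm $O(|w|)$. This conclusion is deterministic, because $Q$ is deterministic and the event is nonempty. The resolvent identity also gives
$$T_1=T_0+O(1/|w|),\qquad T_0=(W^{-1}-w^{-1}\Pi)^{-1}=wW(w-W)^{-1}.$$

Define
$$\mathbf T=\sum_{k\le K}T_1(\Xi T_1)^k,\qquad\mathbf Y=\frac1{\pi\mathrm i}\oint_\Gamma w(R_K\Pi)\mathbf T(\Pi R_K)\,dw.$$
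The element $\mathbf Y$ is symmetric, and it is real by the symmetry of $\Gamma$. Both truncated series converge geometrically, so $[\mathbf Y]\approx Y^0$.

Since $\|\mathbf T-T_1\|_\diamond\le C\delta$, the positive-degree part of the integrand is $O(\delta/|w|)$. Its integral is $O(\delta\log\kappa)=o(1)$. The degree-zero part of the integrand is
$$w^{-1}T_0+w^{-2}(GT_0+T_0G)+O(|w|^{-2}).$$
Integrating the first two terms exactly gives $\overline{\mathbf Y}=Y^\star+2(GP+PG)+O(1)=Y^\star+O(1)$.

Let $A$ be the degree-zero part of $P\mathbf YP$. The remaining part has norm $o(1)$, so Lemmas 1 and 5 imply $A\succeq cP$. Put $J=A^{-1/2}$. Then $J\mathbf YJ-P$ has positive degree and norm $o(1)$, and the binomial series defines
$$\mathbf Z_0=\mathbf YJ(J\mathbf YJ)^{-1/2}.$$
Since $\mathbf YJ=A^{1/2}+O(1)$, its norm is $O(\sqrt\kappa)$.

We have $\mathbf Y_0=\mathbf Y(P\mathbf YP)^{-1}\mathbf Y$. This agrees with $\mathbf Y$ except in the corner
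$$P^\perp\mathbf Y_0P^\perp=P^\perp(\mathbf Y-Y^\star)(P\mathbf YP)^{-1}(\mathbf Y-Y^\star)P^\perp.$$
Each factor on the right is bounded and has positive-degree part $o(1)$. This proves 1 and 2.

By Lemma 5, $[\mathbf Z_0]\approx Y^0J(JY^0J)^{-1/2}$. This is $Z^0O^\top$ with $O=(JY^0J)^{-1/2}JZ^0$, which proves 3. ∎

## Appendix C. The Global Trajectory

Run gradient descent inside $\mathfrak A$, using (1):
$$\mathbf E_t=\mathbf Z_t\mathbf Z_t^\top-Y^\star,\qquad\mathbf Z_{t+1}=\mathbf Z_t-\tau\big(HP^\perp+\tfrac12\mathbf E_t+\xi\circ\mathbf E_t\big)\mathbf Z_t.$$
These are deterministic formal expressions, and $\mathbf Z_t=\mathbf Z_tP$.

**Lemma 7.** *If $\tau\kappa\le\delta$, then $\|\mathbf E_t\|_\diamond\le Ce^{-\tau t/2}$ and $\|\mathbf Z_t\|_\diamond\le C\sqrt\kappa$ for all $t$.*

### C.1 One step

Put $L=I-\tau HP^\perp$ and $S_t=\frac12\mathbf E_t+\xi\circ\mathbf E_t$. Right multiplication by $S_t$ is defined by transposition. Since $LY^\star=Y^\star$,
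$$\mathbf E_{t+1}=L\mathbf E_tL-\tau(S_tY^\star+Y^\star S_t)-\tau(S_t\mathbf E_tL+L\mathbf E_tS_t)+\tau^2S_t(Y^\star+\mathbf E_t)S_t.$$
Let $\mathcal T(M)=e^{-\tau H}Me^{-\tau H}$. Use $Y^\star=2PH$, $\tau\|H\|\le\delta$ and (9). As long as $\|\mathbf E_t\|_\diamond\le\kappa$, we obtain
$$\mathbf E_{t+1}=\mathcal T(\mathbf E_t)-\tau\mathbf E_t^2+\tau(HM_1+M_2H+M_3), \tag{11}$$
where $\|M_i\|_\diamond\le C\delta(\|\mathbf E_t\|_\diamond+\|\mathbf E_t\|_\diamond^2)$.

The factors $H$ in (11) can be as large as $\kappa$, but the semigroup damps them. The nonzero spectrum of $H$ lies in $[1,\kappa]$, so $\|He^{-sH}\|\le\min(\kappa,4/s)e^{-3s/4}$. Hence
$$\tau\sum_{u\ge0}e^{\tau u/2}\|He^{-\tau uH}\|\le C\log\kappa=o(1/\delta). \tag{12}$$

### C.2 The fully observed flow

In this subsection all products are in $\mathfrak A_0$. We solve
$$\dot{\mathcal E}=-H\mathcal E-\mathcal EH-\mathcal E^2,\qquad\mathcal E(0)=\overline{\mathbf E}_0, \tag{13}$$
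and show that $\|\mathcal E(s)\|_\diamond\le Ce^{-s}$.

Let $X_0=(P\overline{\mathbf Y}_0P)^{-1}$ and $\Theta_0=P^\perp\overline{\mathbf E}_0X_0$. Define
$$\Theta(s)=e^{-sH}\Theta_0e^{-sH},\qquad\dot X=-HX-XH+P+\Theta^\top\Theta,\quad X(0)=X_0.$$
Here $X$ is an ordinary matrix on the range of $P$, and all matrix inequalities below are on that range.

The product $\Theta^\top\Theta$ equals $\mathbb E([\Theta]^\top[\Theta])$, so it is positive semidefinite. Also $X_0\succeq(2H+C)^{-1}$ by Lemma 6. Variation of constants gives
$$X(s)\succeq e^{-2sH}(2H+C)^{-1}+(I-e^{-2sH})(2H)^{-1}\succeq(2H+C)^{-1}. \tag{14}$$

Put $\Psi=P+\Theta$ and $\mathcal Y=\Psi X^{-1}\Psi^\top$. We have $\dot\Psi=W\Psi-\Psi H$ and $\Psi^\top\Psi=P+\Theta^\top\Theta$. Therefore $\dot{\mathcal Y}=W\mathcal Y+\mathcal YW-\mathcal Y^2$. Lemma 6 gives $\mathcal Y(0)=\overline{\mathbf Y}_0$, so $\mathcal E=\mathcal Y-Y^\star$ solves (13).

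Since $2X_0H=P-X_0\overline{\mathbf E}_0P$ is bounded,
$$\|\Theta(s)\|_\diamond+\|\Theta(s)H\|_\diamond\le Ce^{-s}.$$
The matrix $\Upsilon=H(X-(2H)^{-1})H$ starts at the bounded value $-\frac12P\overline{\mathbf E}_0X_0H$ and satisfies
$$\dot\Upsilon=-H\Upsilon-\Upsilon H+(\Theta H)^\top(\Theta H).$$
Thus $u=\|\Upsilon(s)\|\le Ce^{-s}$.

Now invert the inequalities $(2H)^{-1}-uH^{-2}\preceq X\preceq(2H)^{-1}+uH^{-2}$. They give $X^{-1}\succeq2H-4u$ always, and $X^{-1}\preceq2H+8u$ when $u\le1/4$. Using (14) when $u>1/4$, we conclude that $\|X^{-1}-2HP\|\le Ce^{-s}$. The required bound follows from
$$\mathcal E=(X^{-1}-2HP)+\Theta X^{-1}+X^{-1}\Theta^\top+\Theta X^{-1}\Theta^\top.$$

### C.3 Proof of Lemma 7

*Following the flow.* By (13), $\|\dot{\mathcal E}\|_\diamond\le C\kappa$. Hence
$$\mathcal E(s+\tau)=\mathcal T(\mathcal E(s))-\tau\mathcal E(s)^2+O(\tau\delta).$$
This remains true when the square is taken in $\mathfrak A$.

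Fix a constant $s_0$, let $t_0=\lceil s_0/\tau\rceil$, and put $x_t=\|\mathbf E_t-\mathcal E(\tau t)\|_\diamond$. Subtract the last display from (11) and sum the recursion, using Lemma 6 and (12). For $t\le t_0$, as long as the earlier $x_u$ are at most one,
$$x_t\le o(1)+C\tau\sum_{u<t}x_u.$$
Gronwall's inequality gives $x_t=o(1)$. Thus $\mathbf E_t$ is bounded up to time $t_0$. By choosing $s_0$ large, we can make $\|\mathbf E_{t_0}\|_\diamond$ smaller than any prescribed universal constant $c_1$.

*Contraction.* Suppose that $\|\mathbf E_tP\|_\diamond$ is small, and write $\mathbf Y_t=\mathbf Z_t\mathbf Z_t^\top$. A Neumann series shows that $P\mathbf Y_tP=(P\mathbf Z_t)(P\mathbf Z_t)^\top$ has a bounded inverse. Since $P\mathfrak AP$ is finite-dimensional, $P\mathbf Z_t$ is invertible as well. Consequently
$$P^\perp\mathbf E_tP^\perp=P^\perp\mathbf E_t(P\mathbf Y_tP)^{-1}\mathbf E_tP^\perp,$$
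and so $\|\mathbf E_t\|_\diamond\le C\|\mathbf E_tP\|_\diamond$.

Multiply (11) on the right by $P$, and note that $\|\mathcal T^u(MP)\|_\diamond\le Ce^{-\tau u}\|M\|_\diamond$. Let
$$b_t=\max_{t_0\le u\le t}e^{\tau(u-t_0)/2}\|\mathbf E_uP\|_\diamond.$$
Summing the recursion with (12) gives
$$b_{t+1}\le Cc_1+Cb_t^2+o(1)b_t,$$
where $C$ is universal. For small $c_1$, induction yields $b_t\le2Cc_1$. This proves the bound on $\mathbf E_t$.

Finally, $\mathbf Z_t=L^t\mathbf Z_0-\tau\sum_{u<t}L^{t-1-u}S_u\mathbf Z_u$. The powers of $L$ are bounded and $\tau\sum_u\|\mathbf E_u\|_\diamond\le C$. Gronwall's inequality gives $\|\mathbf Z_t\|_\diamond\le C\sqrt\kappa$. ∎

### C.4 Proof of Lemma 2

Set $\widetilde Z_t=[\mathbf Z_t]O$, with $O$ from Lemma 6. Apply Lemma 5 to the polynomially many elements and products used up to time $t_1$. It gives $\widetilde E_t\approx[\mathbf E_t]$ and the approximate recursion. Its four bounds give (3), by Lemma 7 and $Y^\star_{jj}\le\nu\kappa$. ∎

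## Appendix D. Linear Convergence

### D.1 Proof of Theorem 1(a)

On the event $\|G\|\le\theta$ we have $\|Z^0\|^2=2\kappa+O(1)$. The actual step $\tau=\eta/\|Z^0\|^2$ therefore lies in $[\eta/(3\kappa),\delta/\kappa]$, and the squared clipping radius is at least $3\nu\kappa$.

The step is random, so we apply Lemma 2 simultaneously on a grid of spacing $n^{-C'}$. Let $\widetilde Z_t$ and $t_1$ correspond to the grid point nearest $\tau$. The defect in the recursion with step $\tau$ is then at most $n^{3-C'}$ in Frobenius norm.

*The iterates follow $\widetilde Z_t$.* We show by induction on $t\le t_1$ that no clipping has occurred and
$$\|Z^{t+1}-\widetilde Z_t\|_F\le n^{-30}. \tag{15}$$
The case $t=0$ follows from Lemma 2.

Write $M=p^{-1}\mathcal P_\Omega(Z_UZ_V^\top-X^\star)$ and $B=Z^\top DZ$. Note that $\|M\|\le\|E\|+\|\xi\circ E\|$. Initially $B=0$, and an unclipped step changes it to
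$$B-\tfrac\tau2(Z^\top ZB+BZ^\top Z)+\tau^2\nabla g^\top D\nabla g.$$
The linear part is the average of $(I-\tau Z^\top Z)B$ and its transpose, so it does not increase $\|B\|$. By (3) and (15), $\|\nabla g\|\le C\sqrt\kappa$ while $\|B\|\le1$. Hence $\|B\|\le Ct_1\tau^2\kappa=O(\delta\log n)=o(1)$ throughout the induction.

The Hessian is
$$\begin{aligned}\nabla^2g(Z)[\Delta,\Delta]={}&p^{-1}\|\mathcal P_\Omega(\Delta_UZ_V^\top+Z_U\Delta_V^\top)\|_F^2+\tfrac14\|\Delta^\top DZ+Z^\top D\Delta\|_F^2\\&+2\langle M,\Delta_U\Delta_V^\top\rangle+\tfrac12\langle B,\Delta^\top D\Delta\rangle.\end{aligned}$$
Its first term is at most $2\max_j\|Z^\top(I+\operatorname{diag}\xi_{j\cdot})Z\|\,\|\Delta\|_F^2$. On the segment from $Z^{t+1}$ to $\widetilde Z_t$, these matrices and $M,B$ change by $o(1)$. By (3), the Hessian there has spectrum in $[-C,C\kappa]$.

The gradient step is therefore $(1+C\tau)$-Lipschitz on the segment. The accumulated error is at most $t_1(1+C\tau)^{t_1}n^{3-C'}\le n^{-30}$ if $C'$ is large. By (3), the new point has squared row norms below $3\nu\kappa$, so it is not clipped. This closes the induction.

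We use the inequality $\|ZZ^\top-Y^\star\|_F^2\ge4(\sqrt2-1)\sigma_r^\star\,d(Z,Z^\star)^2$, valid for every $Z$ [14, Lemma 5.4]. With (3) and (15), it proves the claimed rate up to time $t_1$, and gives $d(Z^{t_1+1},Z^\star)\le n^{-20}$.

*The remaining iterations.* Let $\mathcal P_{\rm tan}$ project onto the tangent space of the rank-$r$ matrices at $X^\star$. By [2, Theorem 4.1], for $\beta>1$ and $m\ge C\beta\mu rn\log n$,
$$\|p^{-1}\mathcal P_{\rm tan}\mathcal P_\Omega\mathcal P_{\rm tan}-\mathcal P_{\rm tan}\|\le\tfrac12$$
with probability at least $1-3n^{-\beta}$. By (4), we may take $\beta=\log n$.

Suppose $d(Z,Z^\star)\le n^{-20}$. Let $\bar Z$ be a nearest matrix of the form $Z^\star R$, and put $\Delta=Z-\bar Z$ and $\mathcal H=\nabla^2g(\bar Z)$. Then $0\preceq\mathcal H\preceq C\kappa$, because $\bar Z$ is a minimizer within $n^{-19}$ of a rotation of $\widetilde Z_{t_1}$.

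By the tangent estimate, $\mathcal H$ is at least half the Hessian of the fully observed loss. That loss is $\frac18\|ZZ^\top-2W\|_F^2$ plus a constant. Since $\bar Z^\top\Delta$ is symmetric and $\bar Z^\top\bar Z\succeq2I$,
$$\langle\Delta,\mathcal H\Delta\rangle\ge\tfrac18\|\bar Z\Delta^\top+\Delta\bar Z^\top\|_F^2\ge\tfrac12\|\Delta\|_F^2.$$
Also $\|\nabla g(Z)-\mathcal H\Delta\|_F\le n^2\|\Delta\|_F^2$. Therefore
$$\|Z-\tau\nabla g(Z)-\bar Z\|_F\le\big(\sqrt{1-\tau/2}+\tau n^{-18}\big)\|\Delta\|_F\le(1-\tau/5)\|\Delta\|_F.$$
Again no row is clipped. Iterating, with $\tau\ge\eta/(3\kappa)$, completes the proof. ∎

## Appendix E. Failure Below the Threshold

### E.1 Proof of Theorem 1(b)

Take the matrix of Section 5, and assume $a_1\ge a_2$ by symmetry. We have $\rho\ge1+\varepsilon/2$ and $a_s=(1+o(1))/\nu_s$. Moreover,
$$p(1-p)a_2\ge\tfrac12\log^3n. \tag{16}$$
For $p\le1/2$ this follows from $m\ge\mu rn\log^3n$. For $p>1/2$, the inequality $\rho>1$ gives $p(1-p)a_2\ge(4\kappa\nu)^{-2}$, and (2) applies.

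Let $\zeta$ be the restriction of $\xi$ to one $a_1\times a_2$ block. We claim that w.o.p.
$$\|\zeta\|\le C\sqrt{va_1}\log n,\qquad\sigma_3(\zeta)\ge(1-o(1))\sqrt v\,(\sqrt{a_1}+\sqrt{a_2}). \tag{17}$$
The first bound is the matrix Bernstein inequality, using (16).

For the second, pass to a subsequence on which $a_2/a_1\to\gamma\in[0,1]$. By (16), the entries of $\zeta/\sqrt v$ are uniformly $o(\sqrt{a_2})$, so the Lindeberg condition holds. If $\gamma>0$, the spectral distribution of $\zeta^\top\zeta/(va_1)$ converges to the Marchenko–Pastur law, whose upper edge is $(1+\sqrt\gamma)^2$ [15, Theorem 3.10]. If $\gamma=0$, the normalized Gram matrix of three fixed columns converges to $I_3$ by Chebyshev's inequality. In both cases the bound holds with probability tending to one.

To strengthen the probability, write $\sigma_3=(\sigma_1+\sigma_2+\sigma_3)-(\sigma_1+\sigma_2)$. Both terms are convex and $\sqrt3$-Lipschitz in the entries, which are independent and range over an interval of length $1/p$. By Talagrand's convex concentration inequality [16], each is w.o.p. within $p^{-1}\log n$ of its median. This is $o(\sqrt{va_1})$ by (16), which proves (17).

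Thus (17) holds w.o.p. for all blocks at once. A strong block of $p^{-1}\mathcal P_\Omega(X^\star)$ equals $\kappa(\mathbf 1\mathbf 1^\top+\zeta)/\sqrt{a_1a_2}$. By rank-one interlacing, its second singular value is at least $(1-o(1))\rho$. A weak block has norm at most $1+C\rho\log n/\kappa$, which is strictly smaller.

The strong blocks therefore supply at least $r$ singular values that exceed all those of the weak blocks. Hence $Z^0$ vanishes on every index belonging to a weak block.

Suppose that $Z$ has this property, and let $i$ be a weak index. Row $i$ of the gradient of the regularizer is zero. The residual at $(i,j)$ is nonzero only if $j$ belongs to the same weak block, and then row $j$ of $Z$ is zero. So row $i$ of $\nabla g(Z)$ vanishes. Clipping also preserves zero rows.

By induction, every iterate vanishes on the weak indices. For each orthogonal $R$, those rows of $Z^\star R$ have total squared norm $2\lfloor r/2\rfloor\ge r-1$. ∎
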